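# An Explosive Phase Transition for Random Eulerian Complexes with Set Degree Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $d\ge2$ and a set $\Delta$ of even nonnegative integers containing $0$ and $2$. We study a uniformly random $d$-dimensional complex with $n$ vertices and $m$ facets in which every $(d-1)$-face has its degree in $\Delta$. Random mod 2 cycles and random (possibly disconnected) pseudomanifolds are examples. For $n\le m\le n^{d-\delta}$ with $(d+1)m$ even, we count these complexes up to a factor $e^{o(m)}$. We prove that they have a discontinuous phase transition at $m=\alpha\, n^{d(d+2)/(2d+2)}$, for an explicit $\alpha=\alpha_d(\Delta)$. Below this point all components have bounded size. Immediately above it, one component holds a fraction $\theta_d>0.79$ of all facets, where $1-\theta_d=e^{-(2+2/d)\theta_d}$. For $d\ge3$, under a uniqueness condition that holds in both examples, almost all of this component lies on $\Theta(m^{1/d})$ vertices, and we determine its degree distribution.

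## 1 Introduction

### 1.1 Changing the Order of the Phase Transition

Take a graph uniformly at random among those with $n$ labelled vertices and $m\sim xn$ edges. By the work of Erdős and Rényi [ER60], its largest component behaves in one of three ways:

- for $x<1/2$, it has $O(\log n)$ edges;
- for $x=1/2$, it has $o(m)$ edges;
- for $x>1/2$, it has a positive fraction of the edges, and this fraction tends to $0$ as $x\downarrow1/2$.

The transition is thus continuous. Two ways of moving the threshold are known to preserve this feature:

a) *Achlioptas processes* can delay the giant component [BF01], but Riordan and Warnke [RW12] proved that it still emerges continuously.

b) *Set degree constraints* require all degrees to lie in a set $\Delta$. De Panafieu and Ramos [dPR16] counted such graphs. Dovgal and Ravelomanana [DR17] showed that, when $1\in\Delta$, the threshold moves while the critical window keeps its Erdős–Rényi form.

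Dovgal and Ravelomanana ask what happens when $1\notin\Delta$, and in particular for random Eulerian graphs. (Grimmett and Janson [GJ10] studied a conditioned version of $G(n,\lambda/n)$, where the number of edges is not fixed.) We take up this question for even degree sets, in every dimension. For graphs, a short calculation shows that complex components appear gradually; in the Eulerian case this happens when $m$ is of order $\sqrt n$ (Section 2.4). Our main result is that from dimension two onwards the transition is explosive.

For instance, choose a uniformly random set of $m$ triangles on $n$ vertices in which every edge lies in an even number of triangles. For $m\sim0.444\,n^{4/3}$, almost all triangles lie in isolated tetrahedron boundaries, and every component has bounded size. For $m\sim0.445\,n^{4/3}$, a single component contains more than $94\%$ of the triangles.

The cause is a competition between two entropies. A gas of simplex boundaries has an entropy that is concave in its number of facets. A single component with $f$ facets has entropy $\frac fd\log(Kf/e)$, which is convex. A similar competition governs droplet formation in statistical physics [BCK02]. Most of our work goes into finding the constant $K$ and excluding all other structures.

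The closest earlier count that we know is due to Dotterrer, Guth and Kahle [DGK18]. They bounded the number of minimal 2-cycles with $f$ triangles on $v$ given vertices by $C_\epsilon^f f^{f/2}v^{\epsilon f}$. Locating the transition requires the exact exponential constant, and we obtain it in every dimension. Linial and Peled [LP16] found a different discontinuity, in the shadow of the unconstrained Linial–Meshulam complex with $\Theta(n^d)$ facets.

Several ideas in the proofs are borrowed. Realising 2-cycles as glued surfaces follows [DGK18], and cutting a map along a spanning tree is classical [Mul67]. Two-dimensional links were used to count manifolds by Chapuy and Perarnau [CP21]. In the dense regime we combine the random-order entropy method [LL13], weak regularity by boosting [FK99, TTV09], and a Hölder-type inequality, used as in [LZ15].

### 1.2 Preliminaries

A *facet* is a $(d+1)$-subset of $[n]$, and a *ridge* is a $d$-subset. A *complex* $X$ is a set of facets. The *link* of a set $\sigma$ is $\{\tau\setminus\sigma:\sigma\subset\tau\in X\}$, and the *degree* of $\sigma$ is the size of its link. Facets are adjacent if they share a ridge; *components* are defined by this adjacency.

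The *boundary* $\partial X$ is the set of ridges of odd degree. We call $X$ *Eulerian* if $\partial X=\emptyset$, that is, if it is a mod 2 cycle. We call it *acyclic* if it has no nonempty Eulerian subset. It is a *$\Delta$-complex* if all ridge degrees lie in $\Delta$.

**Throughout, $\{0,2\}\subseteq\Delta\subseteq2\mathbb Z_{\ge0}$, and $d\ge2$ except in Section 2.4.** Let $\mathcal X_{n,m,\Delta}$ be the set of $\Delta$-complexes with $m$ facets. We fix $\delta\in(0,1/2)$ and assume:

> $(\mathcal C)$  $(d+1)m$ is even and $n\le m\le n^{d-\delta}$.

A *bubble* consists of all $d+2$ facets on some $d+2$ vertices. A *bipyramid* is the symmetric difference of two bubbles that share exactly one facet, and has $2d+2$ facets. Both are $\Delta$-complexes. Since $2d+2\equiv-2\pmod{d+2}$, every large $k$ with $(d+1)k$ even can be written as
$$k=(d+2)t+(2d+2)t',\qquad t\ge0,\quad 0\le t'\le d+1.\tag{1}$$

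As in [DR17], put $\omega(z)=\sum_{j\in\Delta}z^j/j!$ and $\phi_0(z)=z\omega'(z)/\omega(z)$. Define
$$q=\frac d{d-1},\qquad \kappa=\sup_{z>0}\frac{\log\omega(z)}{z^q},\qquad K=(d+1)!\,(q\kappa)^{d^2-1}.$$
For $d=2$ we have $\kappa=1/2$ and $K=6$, because $1+z^2/2\le\omega(z)\le e^{z^2/2}$. For $d\ge3$ the quotient tends to $0$ at both ends. Its supremum is therefore attained, at a solution $\widehat z$ of
$$\phi_0(\widehat z)=q\log\omega(\widehat z).\tag{2}$$

Let $\theta_d$ be the positive root of $1-\theta=e^{-(2+2/d)\theta}$. The threshold is given by
$$\gamma=\frac{d(d+2)}{2d+2},\qquad \alpha=\frac{e^{\theta_d}\,\theta_d^{-\gamma/d}}{(d+1)!\,(q\kappa)^{(d-1)(d+2)/2}}.\tag{3}$$

Suppose that $d\ge3$ and the maximiser $\widehat z$ is unique. A complex with $f$ facets is *$\epsilon$-localised* if some vertex set $V$ has the following properties:

- $|V|=(1\pm\epsilon)\widehat v$, where $\widehat v=\big((d+1)!\,f/\phi_0(\widehat z)\big)^{1/d}$;
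- all but at most $\epsilon f$ facets lie in $V$;
- the degree of a uniformly random $d$-subset of $V$ has a law within total variation distance $\epsilon$ of $\big(\widehat z^{\,j}/(j!\,\omega(\widehat z))\big)_{j\in\Delta}$.

The letters $C,c$ denote positive constants that may change between occurrences. Limits are taken as $n\to\infty$, and *whp* means with probability tending to $1$.

**Structure of the Article.** Section 2 states the theorems and derives them from five estimates. Section 3 gives numerical values. The upper estimates are proved in Appendix A and the lower estimate in Appendix B.

## 2 Phase Transition for Random Complexes

### 2.1 The Number of Complexes

Let $\operatorname{con}(f)$ be the number of connected $\Delta$-complexes on $[n]$ with $f$ facets.

**Proposition 1.**

(a) A connected Eulerian complex with $f$ facets has at most $(f+d+2)/2$ vertices.

(b) For all $n$ and $f$, we have $\operatorname{con}(f)\le n^d\big(C\max\{\sqrt n,f^{1/d}\}\big)^f$.

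(c) Uniformly for $f\ge n^\gamma/\log n$, we have $\operatorname{con}(f)\le(Kf/e)^{f/d}e^{o(f)}$.

(d) Suppose that $d\ge3$ and $\widehat z$ is unique. For each $\epsilon>0$ there is $c>0$ such that, for large $n$, at most $(Kf/e)^{f/d}e^{-cf}$ of the complexes in (c) fail to be $\epsilon$-localised.

(e) Fix $\epsilon>0$ and let $n/\log^2n\le f\le n^{d-\delta}$. For large $n$ there are at least $(Kf/e)^{f/d}e^{-\epsilon f}$ $\Delta$-complexes on the first $\epsilon n$ vertices, each having $f-(1+o(1))f/\log^2f$ facets.

**Theorem 2.** Under Condition $(\mathcal C)$,
$$\log|\mathcal X_{n,m,\Delta}|=\max_{0\le f\le m}\Phi(f)+o(m),$$
where
$$\Phi(f)=\frac{m-f}{d+2}\log\frac{e\,n^{d+2}}{(d+1)!\,(m-f)}+\frac fd\log\frac{Kf}e .$$

*Proof. Lower bound.* Let $f$ be a maximiser. If $f\ge m/\log^2n$, start from a complex given by Proposition 1(e). Otherwise start from the empty complex. Using (1), complete it to $m$ facets by placing ridge-disjoint bubbles and at most $d+1$ bipyramids on the last $(1-\epsilon)n$ vertices.

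The number of bubbles is $t=(m-f)/(d+2)+O(m/\log^2n)$. At each placement only $O(mn^2)=o(n^{d+2})$ bubbles are excluded. There are therefore at least $\big((1-2\epsilon)^{d+2}\binom n{d+2}\big)^t/t!$ completions. This gives $\exp(\Phi(f)-O(\epsilon m))$ distinct complexes, and $\epsilon$ is arbitrary.

*Upper bound.* Put
$$w=\max\{(n^{d+2}/m)^{1/(d+2)},\,m^{1/d}\},\qquad \xi=(\log n)^{-1/(2d)}.$$
Then $w^d\ge n^\gamma$, so $\sqrt n/w\le n^{-1/(2d+2)}$. Call a component *large* if it has more than $w^d/\log n$ facets. Call it *small* if it is neither large nor a bubble. We claim that
$$\sum_{d+2<k\le w^d/\log n}\operatorname{con}(k)(\xi w)^{-k}=o(m).\tag{4}$$
By (b), the term with index $k$ is at most $n^{d-k/(3d+3)}$ for $k\le n^{d/2}$, and at most $n^d2^{-k}$ for larger $k$. So the terms beyond a sufficiently large constant sum to $o(1)$. By (a), each remaining term is
$$O\big((n/\xi w)^{d+2}(\sqrt n/\xi w)^{k-d-2}\big)=o(m).$$
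This proves (4). Hence the number of collections of small components with $j$ facets in total is at most $(\xi w)^je^{o(m)}$.

Consider the complexes with $t$ bubble components, $j$ facets in small components, and large components of sizes $f_1\ge f_2\ge\cdots$ with sum $f$. Set $f=f_1=0$ if there are no large components. There are at most $\log n$ large components, so these parameters take $e^{o(m)}$ values. Also $\prod_if_i^{f_i}\le f_1^f\le f^fe^{-(f-f_1)}$. By (c), the number of such complexes is at most
$$e^{o(m)}\Big(\frac et\binom n{d+2}\Big)^t(\xi w)^j\,(Kf/e)^{f/d}\,e^{-(f-f_1)/d}.\tag{5}$$

We absorb the $j$ facets into one of the two terms of $\Phi$.

- If $w=(n^{d+2}/m)^{1/(d+2)}$, the first term has derivative at least $\log(w/C)$ with respect to $m-f$. Put $f'=f$.
- Otherwise $w=m^{1/d}$. Replacing $f$ by $f+j$ increases the second term by at least $\frac jd\log(Kj/e)\ge j\log(w/C)-\frac jd\log(m/j)$. Put $f'=f+j$.

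Since $\big(C\xi(m/j)^{1/d}\big)^j\le e^{-j+O(\xi^dm)}$, in both cases (5) is at most
$$\exp\big(\Phi(f')-j-(f-f_1)/d+o(m)\big).\tag{6}$$
Summing over the parameters completes the proof. ∎

### 2.2 Structure of Connected Components

Let $X_1$ and $X_2$ be the largest and second largest components of a uniformly random element of $\mathcal X_{n,m,\Delta}$.

**Theorem 3.** There is a constant $k_0=k_0(d)$ with the following property. Assume $(\mathcal C)$ and $m/n^\gamma\to x\in[0,\infty]$. Then whp:

1. if $x<\alpha$, then $|X_1|\le k_0$;
2. if $x=\alpha$, then either $|X_1|\le k_0$ or $|X_1|=(\theta_d+o(1))m$;
3. if $x>\alpha$, then $|X_1|=(\theta(x)+o(1))m$, where $\theta(x)$ is the unique solution in $(\theta_d,1]$ of
$$\theta^{d+2}(1-\theta)^d=(\alpha/x)^{2d+2}\,\theta_d^{d+2}(1-\theta_d)^d.$$

In all cases, whp all but $o(m)$ of the facets outside $X_1$ lie in components that are bubbles. If $x<\infty$, then whp $|X_2|\le k_0$.

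By passing to subsequences, it follows that for every sequence $m$ satisfying $(\mathcal C)$ and every $\epsilon>0$, whp $|X_1|/m\notin[\epsilon,\theta_d-\epsilon]$. So no fine tuning of $m$ smooths out the jump.

*Proof.* Compare (6) with the lower bound in Theorem 2. Whp $j+f-f_1=o(m)$ and $\Phi(f')\ge\max\Phi-o(m)$. This proves the assertion about bubbles. It also gives $|X_1|=f'+o(m)$ and $|X_2|=o(m)$.

*The maximiser.* Put $y=(d+1)!\,(q\kappa)^{(d-1)(d+2)/2}\,m/n^\gamma$. Since $1/\gamma=1/d+1/(d+2)$, we have $\Phi(\theta m)-\Phi(0)=m\Psi(\theta)$, where
$$\Psi(\theta)=\frac\theta\gamma(\log y-1)+\frac\theta d\log\theta-\frac{1-\theta}{d+2}\log(1-\theta).$$
The derivative
$$\Psi'(\theta)=\frac{\log y}\gamma+\frac{\log\theta}d+\frac{\log(1-\theta)}{d+2}$$
is strictly concave and tends to $-\infty$ at both endpoints. So the only possible maximisers of $\Psi$ are $0$ and the larger root of
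$$\theta^{d+2}(1-\theta)^d=y^{-(2d+2)}.$$
At a root,
$$(d+2)\Psi(\theta)=-\log(1-\theta)-(2+2/d)\theta,$$
which has the sign of $\theta-\theta_d$.

The larger root increases with $y$. Since $\theta_d>0.79>(d+2)/(2d+2)$, it equals $\theta_d$ exactly when $y=e^{\theta_d}\theta_d^{-\gamma/d}$, that is, when $m=\alpha n^\gamma$. Thus the limiting set of maximisers is $\{0\}$, $\{0,\theta_d\}$ or $\{\theta(x)\}$ in the three cases.

For $0<x<\infty$ the function $\Psi$ converges uniformly, so $f'/m$ approaches this set. For $x=0$ or $x=\infty$, the same conclusion follows from $\Psi(\theta)=\theta\gamma^{-1}\log y+O(1)$.

*Intermediate sizes.* Let $x<\infty$, so that $w$ has the order of $(n^{d+2}/m)^{1/(d+2)}$. Write $A_i=|\mathcal X_{n,i,\Delta}|$. A complex with at most $m$ facets can receive a new bubble component in at least $\frac12\binom n{d+2}$ ways, and it has at most $m$ components. Hence
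$$A_{i+d+2}\ge A_i\binom n{d+2}\Big/(2m),\qquad\text{and likewise}\qquad A_{i+2d+2}\ge A_i,$$
as long as the indices are at most $m$.

By (1), $A_m\ge A_{m-k}(w/C)^kn^{-O_d(1)}$ for every sufficiently large possible component size $k$. The expected number of components of size $k$ is therefore at most
$$\operatorname{con}(k)\frac{A_{m-k}}{A_m}\le n^{O_d(1)}\Big(\frac{C\max\{\sqrt n,k^{1/d}\}}w\Big)^k .$$
For suitable $k_0(d)$ and $c>0$, the sum over $k_0<k\le cm$ is $o(1)$. So whp every component of size $o(m)$ has at most $k_0$ facets. ∎

### 2.3 Statistics of the Giant Component

**Theorem 4.** In case 3 of Theorem 3, suppose that $d\ge3$ and that $\widehat z$ is unique. Then for every $\epsilon>0$, whp $X_1$ is $\epsilon$-localised. The maximiser is unique for $\Delta=2\mathbb Z_{\ge0}$ and for $\Delta=\{0,2\}$.

At its birth, almost all of the giant is therefore packed onto $\Theta(n^{(d+2)/(2d+2)})$ vertices.

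*Proof.* Whp $f_1\ge m/2$. If we also require that $X_1$ is not $\epsilon$-localised, Proposition 1(d) improves (5) and (6) by a factor $e^{-cm/2}$. By Theorem 2, these complexes are negligible.

For uniqueness, put $F=\phi_0-q\log\omega$. Then $F(0)=0$ and $zF'=\phi_0\cdot(z\phi_0'/\phi_0-q)$. In the two examples, $z\phi_0'/\phi_0$ equals $1+2z/\sinh2z$ and $2/(1+z^2/2)$ respectively. Both decrease strictly from $2$ to a limit below $q$. So $F$ first increases and then decreases, and (2) has only one positive solution. ∎

### 2.4 Comparison with Graphs

A graph component is *complex* if it has more edges than vertices.

**Proposition 5.** Let $d=1$, let $\Delta\ne\{0,2\}$, and put $r=\min(\Delta\setminus\{0,2\})$. If $m\sim\mu n^{1-2/r}$ with $\mu>0$ fixed, then the probability of having a complex component tends to $1-\exp(-(2\mu)^{r/2}/r!)$.

*Proof.* A component with even degrees is complex exactly when it has a vertex of degree greater than $2$. The number of graphs with $n_j$ vertices of degree $j$ is
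$$\frac{n!\,(2m-1)!!}{\prod_jn_j!\,(j!)^{n_j}}$$
times the probability that the configuration model is simple. For fixed $(n_j)_{j\ge r}$, this probability tends to $e^{-3/4}$ [Bol80].

Divide the displayed quantity by its value when $n_j=0$ for all $j\ge r$. The ratio is at most $\prod_{j\ge r}\lambda_j^{n_j}/n_j!$, where
$$\lambda_j=\frac{n-m}{j!}\Big(\frac{2m}{n-m}\Big)^{j/2}.$$
It is asymptotic to this bound for fixed $(n_j)_{j\ge r}$. Now $\lambda_r\to(2\mu)^{r/2}/r!$ and $\sum_{j>r}\lambda_j\to0$, so dominated convergence gives the result. ∎

## 3 Numerical Values

The following rounded values come from (2) and (3). The set $\Delta$ can shift the threshold when $d\ge3$, but it never changes the height of the jump.

| $d$ | $\Delta$ | $\gamma$ | $\widehat z$ | $\alpha$ | $\theta_d$ |
|---|---|---|---|---|---|
| 2 | any permitted set | $4/3$ | – | 0.4447 | 0.940 |
| 3 | $2\mathbb Z_{\ge0}$ | $15/8$ | 1.81 | 0.63 | 0.912 |
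| 3 | $\{0,2\}$ | $15/8$ | 1.29 | 1.20 | 0.912 |

**Conclusion.** In every dimension $d\ge2$, even degree constraints containing $0$ and $2$ produce a discontinuous transition at a fixed number of facets. Several questions remain. What happens when $\Delta$ contains odd degrees, or omits $2$? How wide is the window in which both alternatives of Theorem 3(2) occur? How is the giant spread over the vertices when $d=2$, where the supremum $\kappa$ is not attained?

## A Upper Bounds

### A.1 Combinatorial Tools

We use the Kruskal–Katona theorem in the following form (see [Kee08]).

> **(KK)** Fix $j\ge r\ge1$. Given a family of $h$ sets of size $r$, there are $O(h^{j/r})$ sets of size $j$ all of whose $r$-subsets belong to the family.

Take $k$ numbered triangles with numbered corners. A *gluing* matches some of their sides in pairs and identifies each pair in one of the two possible ways. The result is a surface whose boundary consists of the unmatched, or *free*, sides. The number of ways to glue $s$ given sides completely is $\Gamma(s):=s!/(s/2)!\le s^{s/2}$.

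**Lemma 6.** Consider gluings with $b$ free sides whose 1-skeleton contains a rooted forest with $j$ edges, all of whose non-root vertices are interior. Their number is at most
$$\binom{3k}b\binom{3k}{2j}4^j\,\Gamma(3k-b-2j).$$

*Proof.* The edge from a non-root vertex $x$ to its parent consists of two glued sides. Mark the ends of these two sides at $x$, and unglue them. Do this for every such $x$. The displayed expression bounds the number of results, so it suffices to show that the gluing can be recovered.

Start from a marked end of an unglued side. Turn around that corner, crossing glued sides, until another unglued side is reached. If it is reached at a marked end, the two sides must be partners, because only two marked ends lie at that vertex. Glue them so that the marks meet.

Such a move exists as long as some forest edge is unglued: among the vertices whose parent edge is unglued, take one farthest from its root. ∎

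A set $S$ of $k$ triangles on $[n]$ gives a surface. Pair the triangles around each edge, leaving one side free for each edge of $\partial S$. Each of the $6^kk!$ numberings of the triangles and corners then gives a gluing whose vertices carry labels from $[n]$. This labelled gluing determines both $S$ and the numbering.

**Lemma 7.** For a nonempty graph $B$ on $[n]$, at most $C^k\max\{n,k\}^{(k-1)/2}$ acyclic sets of $k$ triangles have boundary $B$.

*Proof.* Let $B$ have $b\le3k$ edges. By acyclicity, every component of the surface has a boundary. Each boundary curve traces a closed walk in $B$ with distinct edges, so it has length at least $3$. Hence there are at most $b/3$ components, each of Euler characteristic at most $1$. If there are $j$ interior vertices, then
$$j+b-\frac{3k+b}2+k\le \frac b3,\qquad\text{so}\qquad j\le\frac{k-1}2.$$

Apply Lemma 6 to a spanning forest rooted at the boundary vertices. If $M$ is the adjacency matrix of $B$, the number of closed walks of length $\ell\ge2$ is $\operatorname{tr}M^\ell\le(\operatorname{tr}M^2)^{\ell/2}=(2b)^{\ell/2}$. So a gluing has at most $(2b)^{b/2}n^j$ relevant labellings. The required number is at most
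$$\frac1{6^kk!}\sum_{j\le(k-1)/2}2^{6k}4^j(3k)^{(3k-b)/2-j}(2b)^{b/2}n^j\le C^k\sum_{j\le(k-1)/2}k^{k/2-j}n^j .$$
This gives the claim after enlarging $C$. ∎

*Proof of Proposition 1(a) and (c) for $d=2$.* Given a connected Eulerian complex, choose the pairings so that the surface has as few components as possible. Suppose it is disconnected. Then some edge of the complex carries two pairs lying in different components. Ungluing either pair leaves its component connected, since one can walk around an endpoint of the edge. Exchanging partners therefore merges the two components, a contradiction.

So the surface is connected and closed. It has at most $f/2+2$ vertices, which proves (a).

Apply Lemma 6 to a spanning tree, which has $j\le f/2+1$ edges. Since $\Gamma(s)/\Gamma(s-2)=2(s-1)$, we have $\Gamma(3f-2j)\le\Gamma(3f)f^{-j}$. Thus
$$\operatorname{con}(f)\le\frac{n\,\Gamma(3f)}{6^ff!}\sum_j\binom{3f}{2j}\Big(\frac{4n}f\Big)^j\le\frac{n\,\Gamma(3f)}{6^ff!}\big(1+2\sqrt{n/f}\big)^{3f}.$$
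By Stirling's formula, this is $(6f/e)^{f/2}e^{o(f)}$ when $f/n\to\infty$. ∎

*Proof of Proposition 1(a) for $d\ge3$.* We use induction on $d$. A *star* is the cone from a vertex $x$ over one component of its link. By induction, a star with $k$ facets has at most $(k+d+3)/2$ vertices.

Build the complex starting from one star. At each later step, take a missing facet adjacent to the part already built. If it has no new vertex, add it alone. If it has a new vertex $x$, add the star of $x$ containing it. All facets of that star are new, and at least $d$ of its vertices are old. So a later step that adds $k$ facets adds at most $k/2$ vertices.

A star is not Eulerian, so there is at least one later step. The last step adds at most $(k-1)/2$ vertices. This is clear for a single facet. For a star, the ridges opposite to $x$ must already be present, so only $x$ is new, while $k\ge4$. Summing over the steps proves (a). ∎

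We now pass to higher dimensions through the links of $(d-2)$-sets, which are sets of triangles. Fix a family $\mathcal H$ of $(d-2)$-sets. The $(d-2)$-sets outside $\mathcal H$ are called *light*, and so are the facets that contain one.

**Lemma 8.** Let $u\ge\sqrt n$ and let $R$ be a set of ridges. Consider complexes $L$ of $k$ light facets such that:

1. the link in $L$ of each light $(d-2)$-set is Eulerian and has at most $u^2$ triangles;
2. $R$ consists of exactly one ridge from each component of $L$.

There are at most $(n/u^2)^{|R|}(Cu)^k$ such complexes.

*Proof.* We reveal $L$ in steps of two kinds.

*Filling step.* Suppose that the known part of the link of some light $\sigma$ has nonempty boundary, and take the first such $\sigma$. The unknown part of the link has the same boundary. Reveal a minimal subset of it with this boundary. This subset is acyclic. If it has $i$ triangles, Lemma 7 leaves at most $(Cu)^i$ choices. By acyclicity, all the revealed facets are connected to facets already known.

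*Opening step.* Otherwise, run through the ridges of $R$ and of the known facets in a fixed order. For each, record one bit telling whether it lies in an unknown facet, and discard it permanently if not. By condition 2, some answer is positive unless all of $L$ is known.

At the first positive answer, specify such a facet $\tau$ and a light $\sigma\subset\tau$, in at most $Cn$ ways. The unknown part of the link of $\sigma$ is Eulerian, so it is a disjoint union of minimal Eulerian sets. Reveal the one containing $\tau\setminus\sigma$. If it has $i$ triangles, the other $i-1$ form an acyclic set with known boundary. By Lemma 7 the step has at most $Cn\cdot C^iu^{i-2}\le(n/u^2)(Cu)^i$ choices.

The step sizes and the $O(k)$ recorded bits cost a further factor $C^k$. Every component of $L$ needs an opening step of its own, and $n/u^2\le1$. The bound follows. ∎

Given an Eulerian complex $X$ and $u\ge\sqrt n$, we always take $\mathcal H$ to be the family of $(d-2)$-sets of degree greater than $u^2$. Call a ridge or facet *heavy* if all its $(d-2)$-subsets lie in $\mathcal H$. The light facets of $X$ form a complex $L$ satisfying condition 1. If $X$ is connected, then either $L=X$ and $R$ is a single ridge, or $R$ can be chosen among the ridges of the heavy facets of $X$.

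*Proof of Proposition 1(b).* Take $u=\max\{\sqrt n,f^{1/d}\}$. If $d=2$, then $\mathcal H$ is empty and Lemma 8 applies directly.

Let $d\ge3$. We have $|\mathcal H|\le Cf/u^2\le Cf/n$, so there are at most $C^f$ choices of $\mathcal H$. Since $f/u^2\le u^{d-2}$, (KK) gives at most $C(f/u^2)^{(d+1)/(d-2)}\le Cfu$ possible heavy facets. We can choose $g$ of them in at most $(Cfu)^g/g!\le u^ge^{Cf}$ ways. There are then at most $n^d2^{(d+1)f}$ choices of $R$, and at most $(Cu)^{f-g}$ choices of $L$. Sum over $g$. ∎

### A.2 Analytic Tools

In this subsection $d\ge3$, $f\ge n^\gamma/\log n$ and $w=f^{1/d}$. Since also $f\le n^{d+1}$, the numbers $\log w$ and $\log n$ have the same order. Put
$$c_0=2(d+1)^2+3,\qquad \eta=\frac1{2c_0+3d+1},\qquad s=w^\eta,\qquad S=s^{2d+2}.$$
Fix a vertex set $H$ with $|H|\le ws$. For a nonnegative function $\mu$ on the ridges in $H$, let
$$T(\mu)=\sum_{\tau\subset H}\ \prod_{\rho\subset\tau}\mu_\rho ,$$
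where $\tau$ ranges over facets and $\rho$ over ridges.

The Loomis–Whitney inequality [LW49], in its functional form, states that $\sum_{H^{d+1}}\prod_{i=0}^dF_i\le\prod_i\|F_i\|_{\ell^d(H^d)}$ when $F_i\ge0$ does not depend on coordinate $i$. In particular,
$$T(\mu)\le\frac1{(d+1)!}\Big(d!\sum_\rho\mu_\rho^d\Big)^{(d+1)/d}.\tag{7}$$

Let $a$ be the ridge degree function of a complex on $H$ with $g\le f$ facets. A ridge is *big* if $a_\rho>s^{d+1}$, and *ordinary* otherwise. A *template* for $a$ consists of the big ridges, their degrees, and a function $\bar a$ from the ordinary ridges to $[0,s^{d+1}]$. On ordinary ridges define
$$z_\rho=\Big(\frac{\bar a_\rho+s^{-d-1}}{q\kappa}\Big)^{1/q},\qquad \mu_\rho=\frac{a_\rho}{z_\rho},\qquad \nu_\rho=\frac{\bar a_\rho}{z_\rho}.$$
On big ridges put $z_\rho=a_\rho/s$ and $\mu_\rho=\nu_\rho=s$. The functions $z$ and $\nu$ depend only on the template. For large $n$, all of $\mu$, $\nu$ and $1/z$ are bounded by $S$.

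**Lemma 9.** There is a family of $e^{o(f)}$ templates such that every $a$ as above has a template in the family satisfying
$$\sum\bar a_\rho\le(d+1)g+f/s\qquad\text{and}\qquad T(\mu)\le T(\nu)+fw/s.\tag{8}$$

*Proof.* Listing the big ridges and their degrees takes $O(fs^{-d-1}\log n)=o(f)$ bits. Start from $\bar a=0$. Whenever (8) fails, we find a function $\psi$ on the ordinary ridges such that
$$|\psi|\le1,\qquad \sum(a_\rho-\bar a_\rho)\psi_\rho\ge fs^{-c_0}.\tag{9}$$

If the first inequality fails, take $\psi=-1$.

Suppose the second fails. Write each facet as $x_0<\dots<x_d$ and telescope $T(\mu)-T(\nu)$ into $d+1$ sums, in the $i$th of which the ridge omitting $x_i$ carries $\mu-\nu$. Choose the best $i$ and the best value of $x_i$. Viewing ridges as increasing $d$-tuples, we obtain
$$\sum_\rho(\mu_\rho-\nu_\rho)\prod_{j=1}^dF_j(\rho)\ge\frac{fw/s}{(d+1)\,ws\,S^d}.$$
Here $F_j$ takes values in $[0,1]$ and does not depend on coordinate $j$. The conditions on the position of $x_i$ involve single coordinates and have been absorbed into the $F_j$.

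The sum is linear in each $F_j$, so we may take them to be $\{0,1\}$-valued. Then $\psi_\rho=\prod_jF_j(\rho)/(Sz_\rho)$ satisfies (9).

In either case, add $s^{-c_0-d}\psi$ to $\bar a$ and truncate to $[0,s^{d+1}]$. There are at most $fs^d$ ridges, so $\sum(a_\rho-\bar a_\rho)^2$ decreases by at least $fs^{-2c_0-d}$. Initially this sum is at most $(d+1)fs^{d+1}$. The procedure therefore stops after $O(s^{2c_0+2d+1})$ steps.

Given the current template, a step is described by $O((ws)^{d-1})$ bits. The total is $O(w^{d-1}s^{2c_0+3d})=o(f)$ bits. ∎

Assign one such template to each $a$. Fix a set $E$ of exceptional ridges. For a given template, let $\mathbb P_z$ be the product measure under which the coordinate at $\rho$ takes the value $j$ with probability proportional to $z_\rho^j/j!$. Here $j$ ranges over $\Delta$ for ordinary $\rho\notin E$, and over $\mathbb Z_{\ge0}$ otherwise. Put $\beta=(Kf)^{-1/d}$ and define two deficits:
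$$D_1=\sum_{\rho\text{ ordinary}}\big(\kappa z_\rho^q-\log\omega(z_\rho)\big),\qquad D_2=g-\beta T(\nu).$$

**Lemma 10.** We have $D_1\ge0$ and $D_2\ge-o(f)$. Consider complexes $Y$ on $H$ with $g$ facets, with a given template, and with degrees in $\Delta$ outside $E$. The number of these whose degree function lies in a set $\mathcal A$ is at most
$$(Kf/e)^{g/d}\exp\big(C|E|-D_1/2-D_2+o(f)\big)\,\mathbb P_z(\mathcal A).$$

*Proof.* The definition of $\kappa$ gives $D_1\ge0$. On ordinary ridges $\nu_\rho^d\le(q\kappa)^{d-1}\bar a_\rho$, and the big ridges contribute $O(f/s)$ to $\sum\nu_\rho^d$. By (7) and (8), $T(\nu)\le g(Kg)^{1/d}+o(fw)$. Hence $D_2\ge-o(f)$.

Fix $a$ and put $\vartheta=1/\log w$. Run the following process for $t\in[0,1]$, starting from the empty complex. Let $r_\rho(t)$ be $a_\rho$ minus the current degree of $\rho$. Each absent facet $\tau\subset H$ appears at rate
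$$\beta\prod_{\rho\subset\tau}\frac{r_\rho(t)}{z_\rho(1-t+\vartheta)}.$$
Let $\Lambda(t)$ be the total rate. A given $Y$ with degree function $a$ is the final state with probability
$$\beta^g\prod_\rho\frac{a_\rho!}{z_\rho^{a_\rho}}\cdot\mathbb E\Big[\prod_{\tau\in Y}(1-t_\tau+\vartheta)^{-(d+1)}\exp\Big(-\int_0^1\Lambda(t)\,dt\Big)\Big].$$
In this expectation the facets of $Y$ arrive at independent uniform times $t_\tau$.

If $\tau\notin Y$, no facet of $Y$ contains two ridges of $\tau$. The variables $r_\rho(t)$ for $\rho\subset\tau$ are then independent, with means $a_\rho(1-t)$. So the mean rate of $\tau$ is at most $\beta\prod_{\rho\subset\tau}\mu_\rho$. If $\tau\in Y$, its rate is at most $\beta(S/\vartheta)^{d+1}=o(1)$.

Also $\mathbb E[-\log(1-t_\tau+\vartheta)]=1-o(1)$. By Jensen's inequality and (8), the expectation is at least $\exp((d+1)g-\beta T(\nu)-o(f))$. The probabilities sum to at most $1$, so the number of $Y$ with degree function $a$ is at most
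$$(Kf)^{g/d}\exp\big(-dg-D_2+o(f)\big)\prod_\rho\frac{z_\rho^{a_\rho}}{a_\rho!}.\tag{10}$$

Summing the last product over the permitted $a\in\mathcal A$ gives at most $\mathbb P_z(\mathcal A)$ times the normalising constant of $\mathbb P_z$. The logarithm of that constant has three contributions:

- each ordinary $\rho\notin E$ gives $\log\omega(z_\rho)$;
- each ordinary $\rho\in E$ gives $z_\rho\le\kappa z_\rho^q/2+C$;
- the big ridges give $O(f/s)$ in total.

By (8),
$$\kappa\sum_{\rho\text{ ordinary}}z_\rho^q\le(d+1)g/q+o(f).\tag{11}$$
So the logarithm is at most $(d+1)g/q-D_1/2+C|E|+o(f)$. Combine this with (10), using $(d+1)/q-d=-1/d$. ∎

*Proof of Proposition 1(c) for $d\ge3$.* For large $n$ we have $n\le w^{2-1/(d+2)}$. Choose a constant $\zeta>0$ that is small in terms of $d$ and $\eta$, and define $\mathcal H$ using $u=w^{1-\zeta}$. Then $|\mathcal H|\le Cw^{d-2+2\zeta}$, so $\mathcal H$ can be chosen in $e^{o(f)}$ ways.

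By (KK) there are $O(w^{d(1+2\zeta)})$ heavy ridges. Hence the sum of $(n/u^2)^{|R|}$ over the possible sets $R$ is at most
$$n^d+\exp\big(Cw^{d(1+2\zeta)}n/u^2\big)=e^{o(f)}.$$
By Lemma 8, a light part with $k_1$ facets can be chosen in at most $e^{o(f)}(Cu)^{k_1}$ ways.

Let $h_x$ be the number of heavy ridges containing the vertex $x$, and set
$$H=\{x:\ h_x\ge w^{(d-1)(1-(2d+2)\zeta)}\}.$$
Then $|H|\le w^{1+O(\zeta)}\le ws$. By (KK) applied in the links, the number of possible heavy facets not contained in $H$ is at most
$$C\sum_{x\notin H}h_x^{d/(d-1)}\le Cw^{1-(2d+2)\zeta}\sum_xh_x\le Cw^{d+1-2\zeta}.$$
We can choose $k_2$ of them in at most $u^{k_2}\exp(Cw^{d+1-2\zeta}/u)=u^{k_2}e^{o(f)}$ ways.

Write the complex as $Y\cup Z$, where $Y$ consists of its heavy facets inside $H$ and $Z$ is the rest. We have shown that there are at most $e^{o(f)}(Cu)^k$ choices of $(\mathcal H,Z)$ with $|Z|=k$. Apply Lemmas 9 and 10 to $Y$, with $g=f-k$ and with $E$ the set of ridges of $Z$. This gives
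$$\operatorname{con}(f)\le e^{o(f)}\sum_k(Cu)^k(Kf/e)^{(f-k)/d}\le e^{o(f)}(Kf/e)^{f/d}\sum_k(Cw^{-\zeta})^k,$$
which proves (c). ∎

For (d) we need Keevash's stability theorem [Kee08].

> For every $\epsilon>0$ there is $\epsilon'>0$ with the following property. If a $d$-uniform hypergraph has $\binom xd$ edges and more than $(1-\epsilon')\binom x{d+1}$ cliques of order $d+1$, then some $\lceil x\rceil$ vertices contain all but at most $\epsilon\binom xd$ of its edges.

*Proof of Proposition 1(d).* Suppose the statement fails. Then along some sequence, at least $(Kf/e)^{f/d}e^{-o(f)}$ of the complexes are not $\epsilon$-localised. Apply the pigeonhole principle to the preceding count. We obtain $k$, $\mathcal H$, $Z$ and a template such that
$$(Cw^{-\zeta})^k\,e^{-D_1/2-D_2}\,\mathbb P_z(\mathcal A)\ge e^{-o(f)}.$$
Here $\mathcal A$ is the set of degree functions of the parts $Y$ of the corresponding non-localised complexes. It follows that $k$, $|E|$, $D_1$ and $D_2$ are all $o(f)$, and that $\mathbb P_z(\mathcal A)=e^{-o(f)}$.

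The quotient $\log\omega(z)/z^q$ is bounded away from $\kappa$ outside any neighbourhood of $\widehat z$. Since $D_1=o(f)$, there is a set $G$ of ordinary ridges on which $z_\rho=\widehat z+o(1)$ uniformly, while the other ordinary ridges have $\sum z_\rho^q=o(f)$. By (2), $q\kappa\widehat z^{\,q}=\phi_0(\widehat z)$. So (11) gives
$$|G|\le(1+o(1))\,\widehat v^{\,d}/d!.$$

On $G$ we have $\nu_\rho=\phi_0(\widehat z)/\widehat z+o(1)$, and off $G$ we have $\sum\nu_\rho^d=o(f)$. By Loomis–Whitney, the facets with a ridge outside $G$ contribute $o(fw)$ to $T(\nu)$. Since $D_2=o(f)$,
$$T(\nu)\sim f(Kf)^{1/d}=\Big(\frac{\phi_0(\widehat z)}{\widehat z}\Big)^{d+1}\frac{\widehat v^{\,d+1}}{(d+1)!}.$$
Thus $G$ has $(1+o(1))\widehat v^{\,d+1}/(d+1)!$ cliques of order $d+1$. By (7) and the stability theorem, there is $V\subset H$ with $|V|\sim\widehat v$ such that $G$ differs from $\binom Vd$ in $o(f)$ ridges.

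Under $\mathbb P_z$, all but $o(f)$ of the ridges in $V$ have laws converging uniformly to $\big(\widehat z^{\,j}/(j!\,\omega(\widehat z))\big)_{j\in\Delta}$. By Hoeffding's inequality, their empirical law is within $\epsilon/2$ of this limit, except with probability $e^{-cf}$.

Next, $\log\mathbb E_z2^{a_\rho}$ is at most $\kappa(2z_\rho)^q$ for ordinary $\rho\notin E$, and equals $z_\rho$ otherwise. The sum of these bounds over $\rho\not\subset V$ is $o(f)$. By Markov's inequality, $\sum_{\rho\not\subset V}a_\rho\le\epsilon f/2$ except with probability $e^{-cf}$.

If the degree function of $Y$ has both properties, then $Y\cup Z$ is $\epsilon$-localised for large $n$, because $|Z|=o(f)$. Hence $\mathbb P_z(\mathcal A)\le2e^{-cf}$, a contradiction. ∎

## B Lower Bound

We first construct many complexes that almost satisfy the constraint, and then repair them. Each facet carries entropy of order $\log n$, so the repair must affect $o(f/\log n)$ facets.

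### B.1 Repairing Degrees

We use the acyclicity of sum complexes, due to Linial, Meshulam and Rosenthal [LMR10].

> Let $k\ge1$, let $p>k+1$ be prime, and let $I\subset\mathbb Z_p$ consist of $k+1$ consecutive residues. Every family of $k$-subsets of $\mathbb Z_p$ with zero boundary mod 2 is the boundary of a family of $(k+1)$-subsets whose sums lie in $I$.

For $k=1$, zero boundary means even cardinality.

**Lemma 11.** Fix $A$ and $c\in(0,1)$. Let $Y$ be a complex on $v$ vertices with ridge degrees at most $A$, of which $O(v^{d-c})$ lie outside $\Delta$. Then there is a $\Delta$-complex on $O(v^{1+c})$ vertices that differs from $Y$ in $O(v^{d-c})$ facets.

*Proof. Making the degrees even.* Take a prime $p\in[v^{1-c},2v^{1-c}]$, and add a set $U$ of $p$ new vertices labelled by $\mathbb Z_p$. Label the old vertices by residues as evenly as possible. Call a facet *admissible* if it meets $U$ and its labels sum to an element of $\{0,\dots,d\}$. Each ridge lies in $O(v^c)$ admissible facets.

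Extend each ridge of $\partial Y$ by a vertex of $U$ to an admissible facet, and add these facets. Now every boundary ridge has at most $d-1$ old vertices.

For $j=d-1,\dots,0$ in turn, suppose that every boundary ridge has at most $j$ old vertices. For each $j$-set $\sigma$ of old vertices, the link of $\sigma$ in the current boundary is a family of $(d-j)$-subsets of $U$. It has zero boundary, since $\partial\partial=0$. By [LMR10] it is the boundary of $O(p^{d-j})$ sets whose unions with $\sigma$ are admissible. Add these unions. This removes all boundary ridges containing $\sigma$, and creates only boundary ridges with fewer than $j$ old vertices.

We end with an Eulerian complex, having added $O(v^{d-c})+O(v^{d-1}p)=O(v^{d-c})$ facets. Call a ridge *bad* if its degree is now outside $\Delta$. Only $O(v^{d-c})$ facets contain a bad ridge. With $t=v^{1+c}$, every $(d-1)$-set has degree $O(t)$.

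*Removing the bad ridges.* A *cell* is a facet or a pair of adjacent facets. To *cone* a cell $Q$ is to replace it by $\{\rho\cup\{x\}:\rho\in\partial Q\}$ for a new vertex $x$.

Given cells with no common facet, choose their apexes greedily among $O(t)$ fresh vertices, so that cells sharing a $(d-1)$-set get different apexes. After coning them all:

- every ridge containing a fresh vertex has degree $0$ or $2$;
- old ridges keep their degrees, except that the middle ridge of each pair loses $2$;
- every $(d-1)$-set still has degree $O(t)$.

For the last point, old degrees at most double. A $(d-1)$-set containing a fresh vertex lies in $O(t)$ ridges, each of degree at most $2$.

Apply this operation twice. First cone every facet that contains a bad ridge, after which each facet contains at most one bad ridge. Then pair up the facets around each bad ridge, and cone the pairs. All bad ridges now have degree $0$. ∎

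### B.2 Counting Approximate Solutions

We use the following special case, with no conflicts, of [GJKKL24, Theorem 3.5].

> For fixed $k\ge2$ there is $c>0$ such that the following holds as $D\to\infty$. Suppose that a $k$-uniform hypergraph has $M\le D^{O(1)}$ vertices, that all degrees are $(1\pm D^{-1/3})D$, and that any two vertices lie in at most one edge. Then for some $g\ge(1-D^{-c})M/k$ it has at least $\big((1-o(1))D/e^{k-1}\big)^g$ matchings of size $g$.

*Proof of Proposition 1(e).* Choose a finite set $\Delta_0$ with $\{0,2\}\subseteq\Delta_0\subseteq\Delta$, and a number $z>0$. Let $\omega_0$ be the generating function of $\Delta_0$, and put $\phi=z\omega_0'(z)/\omega_0(z)$ and $A=\max\Delta_0$.

We can make $\phi/z^q$ arbitrarily close to $q\kappa$ and, at the same time, $\log\omega_0(z)/\phi$ arbitrarily close to $1/q$. For $d\ge3$, take $\Delta_0$ large and let $z$ maximise $\log\omega_0(z)/z^q$. For $d=2$, take $z$ small.

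Let $v$ be the largest integer such that $N=\binom vd$ satisfies $\phi N\le(d+1)f(1-1/\log^2f)$. Make the following independent choices.

- Give each ridge $\rho\subset[v]$ a capacity $a_\rho$, equal to $j\in\Delta_0$ with probability $z^j/(j!\,\omega_0(z))$.
- For each facet $\tau\subset[v]$ and each ridge $\rho\subset\tau$, choose $\ell(\tau,\rho)$ uniformly in $[A]$.

Form a $(d+1)$-uniform hypergraph on the pairs $(\rho,i)$ with $1\le i\le a_\rho$. The facet $\tau$ contributes the edge $\{(\rho,\ell(\tau,\rho)):\rho\subset\tau\}$, provided that all these pairs are vertices.

Two vertices lie in at most one edge. Each degree is binomial with mean $D=(v-d)\phi^d/A^{d+1}$. By Chernoff's bound, whp all degrees are $(1\pm D^{-1/3})D$ and $\sum a_\rho=\phi N\pm N^{2/3}$.

On this event, the quoted theorem gives at least $(D/e^d)^fe^{-o(f)}$ matchings, each leaving $O(v^{d-c})$ vertices uncovered. Decrease $c$ if necessary, so that $c\le1/2$ and $v^{1+c}=o(n)$. This is possible because $f\le n^{d-\delta}$.

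Each of these matchings is a complex $Y$ that satisfies the hypotheses of Lemma 11 and has $f-(1+o(1))f/\log^2f$ facets. Let $\mathcal Y$ be the family of all complexes that can arise in this way.

Fix $Y\in\mathcal Y$, with ridge degrees $y_\rho$. It can arise only from capacities $a\ge y$ with $\sum(a_\rho-y_\rho)=O(v^{d-c})$, and there are $e^{o(f)}$ of these. For each of them, the probability that the capacities equal $a$ and that $Y$ is a matching is
$$\prod_\rho\frac{z^{a_\rho}}{a_\rho!\,\omega_0(z)}\cdot\frac{a_\rho!}{(a_\rho-y_\rho)!\,A^{y_\rho}}\le(z/A)^{(d+1)f}\,\omega_0(z)^{-N}e^{o(f)}.$$
Comparing this with the expected number of matchings gives
$$|\mathcal Y|^{1/f}\ge(1-o(1))\,\frac{v\,\phi^d}{e^dz^{d+1}}\,\omega_0(z)^{N/f}.$$
Since $v^d\sim(d+1)!\,f/\phi$ and $N/f\to(d+1)/\phi$, the right side is asymptotic to
$$\big((d+1)!\,f\big)^{1/d}\Big(\frac\phi{z^q}\Big)^{(d^2-1)/d}\exp\Big((d+1)\frac{\log\omega_0(z)}\phi-d\Big).$$
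For a suitable choice of $\Delta_0$ and $z$, this is at least $e^{-\epsilon/2}(Kf/e)^{1/d}$.

Finally, repair each $Y\in\mathcal Y$ by Lemma 11, using only the first $O(v^{1+c})=o(n)$ vertices. The repair changes $O(v^{d-c})$ facets, so each result comes from at most $n^{O(v^{d-c})}=e^{o(f)}$ members of $\mathcal Y$. The results are $\Delta$-complexes with $f-(1+o(1))f/\log^2f$ facets, as required. ∎
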